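# Group Consensus by Power Rules in Competitive Influence Maximization: A Factor-Two Sandwich and a Sharp Approximability Transition

Claude

*Autonomous unpublished manuscript*

In online social networks (OSNs), groups settle disagreements by some rule, and their decisions can override the opinions of their members. We ask how this rule affects the approximability of Budgeted Competitive Influence Maximization (BCIM). In our model, a random schedule that is independent of the seeds interleaves individual contacts with group votes. Groups may overlap and users may be undecided. If a share $x$ of the active voters is positive, the group decides positively with probability $F(x)$. Our main example is the power rule $F(x)=x^s/(x^s+(1-x)^s)$. For $0\le s<1$ the influence spread is not submodular. We prove that it nevertheless lies within a factor 2 of a coverage function, for every network and any number of votes, and that no smaller factor is possible with submodular bounds. This gives the approximation ratio $(1-1/e)/2$. For two-stage schedules, in which contacts activate all users before any group votes, we determine the optimal ratio. It is $(1-e^{-2})/2\approx0.432$ for every $0\le s<1$ and $1-1/e$ for $s=1$, while for $s>1$ approximation within $n^{1-\epsilon}$ is NP-hard. Our randomized algorithms attain these ratios up to arbitrarily small multiplicative and additive losses, and exceeding the two-stage ratios by a constant is NP-hard. The results for $s<1$ hold for every nonlinear rule that can be written as the parity of a random odd sample of voters.

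CCS Concepts: • **Information systems** → **Social networks**; • **Theory of computation** → **Approximation algorithms analysis**

Additional Key Words and Phrases: Group Consensus, Competitive Influence Maximization, Sandwich Approximation, Nonlinear Voter Model, Hardness of Approximation

## 1 Introduction

Opinions in an **online social network (OSN)** travel along friendships, but they are also settled in groups. A class picks a destination or a team picks a tool, and members who preferred something else go along with the outcome. A campaign that faces a competitor must anticipate both channels when it chooses its seeds.

**Influence maximization (IM)** has good algorithms when the spread is submodular [14, 20]. Chen et al. [6] brought group consensus into **budgeted competitive influence maximization (BCIM)**. They showed that the objective of their group consensus-based competitive linear threshold (GCLT) model is not submodular, and they placed it between two submodular functions. As is usual for the sandwich method [18], their guarantee depends on how close these functions happen to be on the given instance. They left optimal bounds, overlapping groups, and other diffusion models for further study.

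Behind these questions lies a more basic one: which ways of reaching consensus permit a worst-case guarantee? Suppose a group decides positively with probability $F(x)$ when a share $x$ of it is positive. A rule that treats both sides alike satisfies $F(x)+F(1-x)=1$. If such a rule is concave, it is also convex, so it is the proportional rule $F(x)=x$. The usual concavity route to submodularity is therefore closed for every other rule. Moreover, deep networks can amplify a slight failure of submodularity into polynomial inapproximability [22]. One might thus expect proportional voting to be the only tractable rule.

*Our Motivation.* We have two aims: (1) to find nonlinear consensus rules whose sandwich bounds stay close however many votes take place, and (2) to determine the best approximation ratio that such rules allow.

*Our Contributions.* We find a large class of such rules, which we call *parity rules*. It contains the power rules

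$$F_s(x)=\frac{x^s}{x^s+(1-x)^s}\tag{1}$$

for $0\le s\le1$. Table 1 summarizes the results.

- We define the **group consensus-based competitive voting (GCV)** model, which allows overlapping groups and any schedule that is independent of the seeds. For *polarizing* rules, including majority and all $F_s$ with $s>1$, BCIM is NP-hard to approximate within $n^{1-\epsilon}$ (Section 3).
- For every parity rule and every schedule, we construct a coverage function $U$ with $U/2\le I\le U$, where $I$ is the spread. The factor 2 is optimal for every nonlinear parity rule (Sections 3.3.2 and 4).
- These bounds give the ratio $(1-1/e)/2$. For two-stage schedules, we reach $(1-e^{-2})/2$ by choosing seeds greedily with twice the budget and keeping a random half (Section 5).
- For every nonlinear parity rule, exceeding $(1-e^{-2})/2$ by a constant is NP-hard, even for two-stage schedules (Section 6).

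**Table 1. Best Approximation Ratio for BCIM under the GCV Model**

| Consensus rule | Two-stage schedules | All schedules |
|---|---|---|
| Nonlinear parity, e.g., $0\le s<1$ | $(1-e^{-2})/2$ | between $(1-1/e)/2$ and $(1-e^{-2})/2$ |
| Proportional, $s=1$ | $1-1/e$ | $1-1/e$ |
| Polarizing, e.g., $s>1$ | NP-hard within $n^{1-\epsilon}$ | NP-hard within $n^{1-\epsilon}$ |

Ratios are attained up to the arbitrarily small losses specified in Section 3.1.

## 2 Related Work

We review three lines of work and then identify what we take from them.

### 2.1 IM

Kempe et al. [14] obtained the ratio $1-1/e$ for the independent cascade and linear threshold models. Mossel and Roch [20] extended submodularity to all submodular local influence functions, and Borgs et al. [4] introduced reverse reachable sets. Budgets can be handled by partial enumeration [15, 23]. Beyond submodularity, Schoenebeck and Tao [22] proved polynomial hardness for every fixed 2-quasi-submodular influence function. Li et al. [17] gave a guarantee that decays exponentially in the number of almost-submodular nodes.

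### 2.2 Competitive IM

Bharathi et al. [3] showed that a competitive cascade with proportional tie-breaking remains submodular. Borodin et al. [5] proved polynomial inapproximability for competitive threshold models with separate thresholds. Lu et al. [18] introduced sandwich approximation, and Tong et al. [24] applied it to multiple cascades. Both guarantees depend on the instance. Manohara and Zehmakan [19] obtained the optimal ratio $1-1/e$ for a linear voter model with undecided users. Goyal and Kearns [12] used the Tullock functions (1) in a seeding game and studied its equilibria. We borrow their term *polarizing*.

### 2.3 Group-Based IM and Nonlinear Voting

Zhu et al. [25] maximize the number of activated groups, while Chen et al. [6] let group decisions drive the diffusion itself. The rules $F_0$, $F_1$, and $F_\infty$ correspond to the equiprobability, proportionality, and majority schemes in Davis's theory of group decisions [9]. In probability theory, nonlinear voter models that can be written with sums modulo 2 are called *cancellative*. Their duals have been used to study coexistence and long-time behavior [7, 8, 13].

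### 2.4 Our Differences

The parity representation in Section 4 is a form of cancellative duality and is not new in itself. To our knowledge, its use to obtain a constant sandwich ratio is new, as are the algorithm of Section 5.3 and the resulting exact threshold. Our layered amplification is in the spirit of [12, 22]. Section 6 adapts Feige's partition systems [10], which were also used for concave coverage problems [2]. The constant $(1-e^{-2})/2$ has appeared for a different problem, symmetric submodular maximization [11].

## 3 Propagation Model and Problem Definition

This section defines the model and establishes its basic limitations. Table 2 lists the main notation.

**Table 2. Notations**

| Notation | Description |
|---|---|
| $V$, $n$ | Node set and its size |
| $S_N$, $S$ | Competitor's seeds and our seeds |
| $c(\cdot)$, $B$ | Cost and budget |
| $F$ | Consensus rule |
| $I(S)$, $\mathrm{OPT}$ | Spread of $S$ and optimal feasible spread |
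| $L(S)$, $U(S)$ | Lower and upper bounds on $I(S)$ |
| $\oplus$ | Addition modulo 2 |

### 3.1 System Settings and Problem Formulation

Each node is *positive*, *negative*, or *inactive*. Initially the nodes of $S_N$ are negative, the nodes of $S\subseteq V\setminus S_N$ are positive, and all others are inactive. The spread $I(S)$ is the expected number of positive nodes at the end.

*Definition 1 (BCIM Problem).* Given $S_N$, positive integer costs, a budget $B$, and a propagation model, find $S\subseteq V\setminus S_N$ that maximizes $I(S)$ subject to $c(S)\le B$.

We call a ratio $\rho$ *achievable* if, for every fixed $\epsilon>0$, a randomized algorithm returns a feasible $S$ with

$$\mathbb E\,I(S)\ge(\rho-\epsilon)\,\mathrm{OPT}-\delta$$

in time polynomial in the input size and $1/\delta$. The term $\delta$ accounts for Monte Carlo error. It can be absorbed into $\epsilon$ whenever $\mathrm{OPT}\ge1/\mathrm{poly}(n)$, as in all our hardness constructions.

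### 3.2 GCV Model

A *consensus rule* is a nondecreasing function $F:[0,1]\to[0,1]$ with $F(0)=0$ and $F(x)+F(1-x)=1$. The family (1) includes two limits: $F_0$ tosses a fair coin unless the vote is unanimous, and $F_\infty$ is majority rule.

*Definition 2 (GCV Model).* A *meeting* consists of a set of *voters* with positive rational weights, a set of *open listeners*, and a disjoint set of *firm listeners*. Voters may also be listeners.

- If no voter is active, nothing happens.
- Otherwise, let $x$ be the weighted share of positive voters among the active voters. Using fresh randomness, the meeting decides positively with probability $F(x)$ and negatively otherwise.
- Open listeners adopt the decision. Firm listeners adopt it only if they are inactive.

The meetings take place one after another. Their sequence, called the *schedule*, is drawn from a distribution that does not depend on $S$.

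For the algorithms, we assume that a schedule can be sampled in polynomial time, and likewise a coin of bias $F(x)$ for rational $x$.

A meeting with one voter is a *contact*. A live edge $(u,v)$ of a cascade is a contact with voter $u$ and firm listener $v$. A group consensus is a meeting at which all members vote and each member is an open listener with its own acceptance probability. Groups may overlap and may meet any number of times.

*Definition 3 (Two-Stage Schedule).* A schedule is *two-stage* if it begins with a sequence of contacts after which every node is active, even when $S=\emptyset$. The meetings of the second stage are arbitrary.

For example, a campaign first spreads by a cascade, all users it misses stay with the incumbent, and then the groups deliberate.

*The Differences between the GCV Model and the GCLT Model.* Both models have three states and let group decisions override active members. GCLT gives each node and each group two independent thresholds, one per side, and separate thresholds are a source of hardness even without groups [5]. GCV uses one schedule for both sides and makes the consensus rule a parameter. It does not contain GCLT, and our theorems concern GCV.

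*Definition 4 (Parity and Polarizing Rules).* A consensus rule $F$ is a *parity rule* if

$$1-2F(x)=\sum_{j\text{ odd}}p_j(1-2x)^j\qquad(0<x<1)\tag{2}$$

with $p_j\ge0$ and $\sum_jp_j\le1$. It is *nonlinear* if $p_1<1$. A consensus rule is *polarizing* if $F(x)\le x$ on $[0,1/2]$ and $F\ne F_1$.

When $\sum_jp_j=1$, Equation (2) has a simple meaning. Draw an odd number $K$ with $\Pr[K=j]=p_j$, and then draw $K$ independent bits of mean $x$. Their sum is odd with probability $F(x)$.

**Lemma 3.1.** *$F_s$ is a nonlinear parity rule for $0\le s<1$, a parity rule for $s=1$, and polarizing for $1<s\le\infty$.*

The proof is in Appendix A.

### 3.3 Properties of BCIM Problem under GCV Model

#### 3.3.1 Hardness

We use the following theorem of Feige [10]. For every $\epsilon>0$, given a set system and an integer $k$, it is NP-hard to distinguish the case that $k$ sets cover all elements from the case that any $k$ sets cover at most a $1-1/e+\epsilon$ fraction.

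**Theorem 3.1.** *For every polarizing rule and every $\epsilon\in(0,1)$, BCIM is NP-hard to approximate within a factor $n^{1-\epsilon}$. This holds with unit costs, one competitor seed, and a deterministic two-stage schedule.*

*Proof.* We first choose a rational $y\in(1/2,1)$ such that

$$F(y)>y,\qquad F(x)\le x\ \text{ for all }x\le2y/3.$$

Some $y\in(1/2,1)$ has $F(y)>y$, and by monotonicity it can be taken rational. If such a point exists below $3/4$, choose it, so that $2y/3<1/2$. Otherwise $F(x)\le x$ on $[0,3/4)$, and any such point works. Fix a rational $\gamma<1$ with $\gamma F(y)>y$.

Take Feige's instance with coverage at most $2/3$ in the NO case. Let $M$ be its total number of sets and elements, and assume that every element lies in some set. Create a node for each set and each element, a competitor seed $\nu$, layers $V_1,\dots,V_M$ of $M$ nodes each, and $H$ audience nodes. The budget is $k$.

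In the first stage, each set contacts its elements, and then $\nu$ contacts everyone. All these listeners are firm. In the second stage, each layer node is the sole open listener of its own meeting, layer by layer.

- For a node of $V_1$, the voters are the elements, sharing weight $y$ equally, and $\nu$, with weight $1-y$.
- For a node of $V_{j+1}$, the voters are $V_j$, sharing weight $\gamma$ equally, and $\nu$, with weight $1-\gamma$.

A last meeting of $V_M$ and $\nu$, with weights $\gamma$ and $1-\gamma$, has the audience as open listeners.

Let $q_0$ be the positive share in the meetings of the first kind, and let $q_j$ be the share when $V_j$ votes. Given the past, $q_j$ is distributed as $\gamma\,\mathrm{Bin}(M,F(q_{j-1}))/M$. Below, $\kappa>0$ is a constant supplied by Hoeffding's inequality.

In the YES case we can make $q_0=y$. If $q_{j-1}\ge y$, then $q_j$ has conditional mean at least $\gamma F(y)>y$, so $q_j\ge y$ except with probability $e^{-\kappa M}$. Hence $\mathrm{OPT}\ge H/4$ for large $M$.

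In the NO case, seeds in the layers and the audience are overwritten before they vote. A seed on an element affects $q_0$ no more than a seed on a set containing it. Thus $q_0\le2y/3$. Let $\mathcal E_j$ be the event that $q_0,\dots,q_j\le2y/3$. On $\mathcal E_{j-1}$, the conditional mean of $q_j$ is at most $\gamma q_{j-1}$. Therefore

$$\Pr[\text{not }\mathcal E_M]\le Me^{-\kappa M},\qquad \mathbb E[q_M\mathbf 1_{\mathcal E_M}]\le\gamma^M.$$

The last decision is positive with probability at most $\gamma^M+Me^{-\kappa M}$.

There are $N=M^2+M+1$ nodes outside the audience. With $H=N^{\lceil2/\epsilon\rceil}$, the NO case has $\mathrm{OPT}\le N+1$ for large $M$. The gap $H/(4N+4)$ then exceeds $n^{1-\epsilon}$. □

#### 3.3.2 Modularity of Objective Function

Repeated voting under a nonlinear parity rule erases everything except unanimity.

**Lemma 3.2.** *Fix a nonlinear parity rule, $r\ge2$, and $\epsilon>0$. There is a finite sequence of meetings on $r$ active input nodes and some new nodes whose last decision is positive with probability $1$ if all inputs are positive, $0$ if all are negative, and at most $1/2+\epsilon$ otherwise.*

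*Proof.* Let $h(m)=\sum_jp_jm^j$. This odd function is continuous on $(-1,1)$. For $0<m<1$ it satisfies

$$0\le h(m)\le p_1m+(1-p_1)m^3<m.$$

Hence the iterates of $F$ converge to $1/2$ from every $x\in(0,1)$. Choose $\ell\ge1$ so that the $(\ell+1)$st iterate is at most $1/2+\epsilon/2$ for all $x\in\{1/r,\dots,(r-1)/r\}$.

Use $\ell$ layers of $M$ new nodes. Each is the sole open listener of a meeting at which the previous layer votes with equal weights, the inputs being layer 0. Finally, layer $\ell$ votes. Unanimity is preserved exactly. For other inputs, the law of large numbers and continuity show that the positive share of layer $j$ converges in probability to the $j$th iterate as $M\to\infty$. A large $M$ suffices. □

**Theorem 3.2.** *For every nonlinear parity rule and every $\rho<2$, there is a two-stage instance on which no submodular function $f$ satisfies $f\le I\le\rho f$. In particular, $I$ is not submodular in general.*

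*Proof.* Let a competitor seed contact everyone as firm listeners. Then apply Lemma 3.2 to a set $R$ of $r$ nodes, with $H$ open listeners at the last meeting. For large $H$, we have $I(R)\ge H$ and $I(R\setminus\{u\})\le(1/2+2\epsilon)H$ for every $u\in R$.

Submodularity and $f(\emptyset)\ge0$ give $\sum_{u\in R}(f(R)-f(R\setminus\{u\}))\le f(R)$. Consequently,

$$H\le\rho f(R)\le\rho\,\frac r{r-1}\Big(\frac12+2\epsilon\Big)H.$$

This is false for large $r$ and small $\epsilon$. □

## 4 Parity Live-Edge Model

Throughout this section and the next, $F$ is a parity rule. We represent the process by a random circuit that does not depend on $S$, and we read both bounds off that circuit.

In the proofs we may assume $\sum_jp_j=1$. Otherwise, add the missing mass to $p_{2N+1}$ and let $N\to\infty$. The resulting rules converge to $F$ pointwise. The functions $I$, $L$, $U$, and $W$ are all defined by forward simulation, so they converge as well. The inequalities we prove among them pass to the limit. So does being a weighted coverage function, since these functions form a closed cone.

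### 4.1 Construction of the Model

Fix a schedule with $T$ meetings, and put $R_0(v)=\{v\}$. If $v$ listens at meeting $t$, let $R_t(v)$ be the union of $R_{t-1}(v)$ and the sets $R_{t-1}(u)$ of all its voters. Otherwise let $R_t(v)=R_{t-1}(v)$. Node $v$ is active at time $t$ exactly when $R_t(v)$ meets $S\cup S_N$.

Call $(v,t)$ *contested* if $R_t(v)$ meets $S_N$, and *free* otherwise. By induction and $F(1)=1$, a free node is never negative. It is thus positive exactly when $S$ meets $R_t(v)$. Call meeting $t$ contested if one of its voters is contested at time $t-1$.

For each contested pair or contested meeting $g$, let $X_g\in\{0,1\}$ indicate a positive state or decision. These variables are of three types.

**Sources.** For $g=(v,0)$ with $v\in S_N$, we have $X_g=0$.

**Switches.** A switch $g$ has an earlier *parent* variable and a *trigger set* $Q_g\subseteq V$. It is *triggered* if $S\cap Q_g\ne\emptyset$. A triggered switch equals 1, and any other switch copies its parent. Every contested $(v,t)$ with $t\ge1$ is a switch, as the following exhaustive cases show.

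| Situation at meeting $t$ | Parent | Trigger set |
|---|---|---|
| $(v,t-1)$ contested, $v$ not an open listener | $(v,t-1)$ | $\emptyset$ |
| $v$ open, meeting contested | the decision | $\emptyset$ |
| $(v,t-1)$ contested, $v$ open, meeting not contested | $(v,t-1)$ | $\bigcup_{u\text{ voter}}R_{t-1}(u)$ |
| $(v,t-1)$ free, $v$ firm, meeting contested | the decision | $R_{t-1}(v)$ |

**Votes.** At a contested meeting $g$, let $b>0$ be the weight of the contested voters, and let $a$ be the weight of the active free voters. Then

$$\Pr[X_g=1\mid\text{past}]=F\Big(\frac{a+\sum_uw(u)X_u}{a+b}\Big),\tag{3}$$

where the sum is over the contested voters' states before the meeting.

We also define a *noisy process* $Y$, in which our seeds act at half strength. Sources are 0 and untriggered switches copy their parents. A triggered switch outputs a fresh fair bit, and votes follow

$$\Pr[Y_g=1\mid\text{past}]=F\Big(\frac{a/2+\sum_uw(u)Y_u}{a+b}\Big).\tag{4}$$

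Let $L(S)$ be the expectation, also over the schedule, of

$$\sum_{(v,T)\text{ contested}}Y_{(v,T)}+\frac12\sum_{(v,T)\text{ free}}\mathbf 1[S\cap R_T(v)\ne\emptyset],$$

and put $U(S)=2L(S)$.

The *parity live-edge circuit* replaces each vote by the sum modulo 2 of $K$ *ballots*, where $\Pr[K=j]=p_j$. For each ballot, give every voter an independent exponential clock whose rate is its weight. The ballot is a switch. Its parent is the contested voter with the earliest clock. Its trigger set is the union of $R_{t-1}(u)$ over the free voters $u$ whose clocks are earlier still. All these choices are independent across meetings and do not involve $S$.

**Theorem 4.1.** *If triggered switches output 1, the circuit generates the process $X$. If they output fresh fair bits, it generates the process $Y$.*

*Proof.* A ballot is triggered exactly when the earliest clock among the active voters belongs to a free voter. This has probability $a/(a+b)$. The ballot instead copies a given contested voter $u$ with probability $w(u)/(a+b)$. Given the past and $K$, the ballots are therefore independent bits whose mean is the argument of $F$ in (3) or (4), respectively. By (2), their sum is odd with the required probability. □

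### 4.2 Formulation of the Upper Bound

Direct the circuit's edges from parents to switches and from ballots to their sums. Let $D(g)$ be the set of switches from which an odd number of directed paths lead to $g$, counting the trivial path. Write $d^-$ for the parent of $d$. For $\xi=X$ and for $\xi=Y$,

$$\xi_g=\bigoplus_{d\in D(g)}(\xi_d\oplus\xi_{d^-}).\tag{5}$$

This follows by induction. A source has $D(g)=\emptyset$, a switch has $D(g)=D(g^-)\cup\{g\}$, and a sum takes the symmetric difference of the sets of its ballots.

Define the *parity reverse reachable set* of a node $v$ by

$$\mathrm{PRR}(v)=\begin{cases}\bigcup_{d\in D((v,T))}Q_d,&(v,T)\text{ contested},\\ R_T(v),&(v,T)\text{ free}.\end{cases}$$

Unlike ordinary reverse reachability, two paths to the same switch cancel.

**Theorem 4.2.** *$U$ is a weighted coverage function, and $I(S)\le U(S)$ for all $S$. For the proportional rule, $I=U$.*

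*Proof.* Fix the circuit and a contested $g=(v,T)$. If $S$ misses $\mathrm{PRR}(v)$, every term of (5) vanishes, so $X_g=Y_g=0$.

If $S$ meets $\mathrm{PRR}(v)$, some switch in $D(g)$ is triggered. At each triggered switch, $Y_d\oplus Y_{d^-}$ is a fair bit independent of all earlier variables. The other terms of (5) vanish. Hence $Y_g$ is a fair bit.

Adding the free nodes and averaging, we obtain

$$U(S)=\sum_{v\in V}\Pr[S\cap\mathrm{PRR}(v)\ne\emptyset]\ge I(S).$$

For the proportional rule, $K=1$. A single path then leads to $g$, and $X_g=1$ exactly when a switch on it is triggered. □

### 4.3 Formulation of the Lower Bound

**Theorem 4.3.** *For every parity rule, every schedule distribution, and every $S$,*

$$\tfrac12U(S)=L(S)\le I(S)\le U(S).$$

*Proof.* Only $L\le I$ remains. We leave the circuit and couple the forward processes (3) and (4) by using the same uniform random number at each vote. Then $Y_g\le X_g$ for all $g$, by induction. At switches this is immediate. At votes, the argument of $F$ in (4) is at most that in (3), and $F$ is nondecreasing. Free nodes contribute half as much to $L$ as to $I$. □

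The two bounds use different couplings: parity for the upper bound and monotonicity for the lower bound. Neither loses anything at individual meetings, which is why the factor 2 does not compound. By Theorem 3.2, this factor is optimal for every nonlinear parity rule.

## 5 Algorithms for BCIM Problem in GCV Model

Both of our algorithms use one budgeted greedy procedure. The second applies it to a potential that depends on the order of the seeds, so we state the procedure for sequences.

### 5.1 Greedy-B: Greedy Selection with Budget Constraint

Let $W$ be a function on sequences of distinct nodes of $V\setminus S_N$, with $W(\emptyset)=0$. Write $\Delta(v\mid\pi)=W(\pi v)-W(\pi)$, and set this to 0 if $v$ occurs in $\pi$. Call $W$ *admissible* if:

- **(A1)** $0\le\Delta(v\mid\pi\pi')\le\Delta(v\mid\pi)$ for all $v,\pi,\pi'$.
- **(A2)** Some feasible set $O$ satisfies $W(\pi)+\sum_{o\in O}\Delta(o\mid\pi)\ge\mathrm{OPT}$ for all $\pi$.

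Algorithm 1 uses estimates $\widehat W$ with additive error at most $\eta$, and the corresponding gains $\widehat\Delta$.

> **Algorithm 1: Greedy-B**
>
> **Input:** $\widehat W$, budget $B$, $\beta\in\{1,2\}$, $\epsilon\in(0,1/4]$
>
> 1. For each sequence $\pi_0$ of length at most $r=\lceil\epsilon^{-4}\rceil$ with $c(\pi_0)\le B$, set $B'=B-c(\pi_0)$ and $\pi_1=\emptyset$, and perform Step 2.
> 2. While some unused node has cost at most $\epsilon^3B'$, take such a node $v$ maximizing $(\widehat\Delta(v\mid\pi_0\pi_1)+2\eta)/c(v)$. If $c(\pi_1)+c(v)>\beta(1-\epsilon)B'$, stop. Otherwise append $v$ to $\pi_1$.
> 3. Return the pair $(\pi_0,\pi_1)$ with the largest $\widehat W(\pi_0\pi_1)$.

**Lemma 5.1.** *If $W$ is admissible, the returned pair satisfies*

$$W(\pi_0\pi_1)\ge(1-e^{-\beta}-3\epsilon)\,\mathrm{OPT}-(4n+2)\eta.$$

*Proof.* Order $O$ greedily by true gain. Consider the run in which $\pi_0$ consists of its first $\min(r,|O|)$ elements. If $W(\pi_0)\ge\mathrm{OPT}$, this run is good enough because $W$ is nondecreasing. By (A2), that includes the case $|O|\le r$.

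Otherwise, (A1) and the greedy order show that each remaining $o\in O$ has gain at most $W(\pi_0)/r\le\epsilon^4\mathrm{OPT}$ after every extension of $\pi_0$. At most $\epsilon^{-3}$ of these elements cost more than $\epsilon^3B'$. Discard them and call the rest $O'$. Then $c(O')\le B'$, and every extension $\pi$ satisfies

$$W(\pi)+\sum_{o\in O'}\Delta(o\mid\pi)\ge Q:=(1-\epsilon)\mathrm{OPT}.$$

As long as $W(\pi)<Q$, some unused $o\in O'$ has gain per unit cost at least $(Q-W(\pi))/B'$. The chosen node $v$ thus satisfies $\Delta(v\mid\pi)+4\eta\ge c(v)(Q-W(\pi))/B'$, and so

$$Q-W(\pi v)\le\big(1-c(v)/B'\big)\big(Q-W(\pi)\big)+4\eta.$$

If the run ends below $Q$, it stopped at the cost limit, and $c(\pi_1)\ge(\beta-3\epsilon)B'$. The final deficit is then at most $e^{-\beta+3\epsilon}Q+4n\eta$. Finally, $e^{-\beta+3\epsilon}\le e^{-\beta}+2\epsilon$, and Step 3 loses at most $2\eta$. □

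### 5.2 Sandwich Approximation for All Schedules

**Theorem 5.1.** *For every parity rule, the ratio $(1-1/e)/2$ is achievable for all schedules. For the proportional rule, the ratio $1-1/e$ is achievable.*

*Proof.* The coverage function $U$ satisfies (A1). For an optimal set $O$, it satisfies (A2) because $U(O)\ge I(O)$. Run Greedy-B on $U$ with $\beta=1$ and return all nodes of $\pi_0\pi_1$. This set is feasible. Apply Lemma 5.1 together with Theorem 4.3, or with Theorem 4.2 for the proportional rule. Section 5.4 supplies the estimates. □

### 5.3 Half-Sampling Greedy for Two-Stage Schedules

Fix a two-stage schedule, and let $P(S)$ be the set of positive nodes after the first stage. A contested contact merely copies its voter, so every state at that time comes from a single chain of switches. Therefore

$$P(S)=\bigcup_{v\in S}P(\{v\}).$$

Let $J(A)$ be the expected final number of positive nodes if the second stage starts with $A$ positive and all other nodes negative. Then $I(S)=\mathbb E\,J(P(S))$, where the expectation is over the schedule. We use two properties of $J$.

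First, $J$ is nondecreasing, by the monotone coupling. Second, each decision can be generated as the sum modulo 2 of $K$ voters sampled independently by weight. Hence there are random sets $D_u\subseteq V$, independent of $A$, such that

$$J(A)=\mathbb E\sum_{u\in V}\mathrm{odd}(D_u\cap A),\tag{6}$$

where $\mathrm{odd}(\cdot)$ indicates a set of odd size.

For a sequence $\pi=(v_1,\dots,v_m)$, credit each node to the first seed that reaches it. This gives disjoint blocks

$$A_j=P(\{v_j\})\setminus P(\{v_1,\dots,v_{j-1}\}).$$

For $z\in\{0,1\}^m$, put $A_z=\bigcup_{z_j=1}A_j$ and $S_z=\{v_j:z_j=1\}$. With $z$ uniform and independent of the schedule, our potential is

$$W(\pi)=2\,\mathbb E\,J(A_z).$$

**Lemma 5.2.** *$W$ is admissible. Moreover, for each fixed $z$,*

$$\mathbb E\,J(A_z)\le\min\{I(S_z),\,W(\pi)\}.$$

*Proof.* Let $Z_u(\pi)$ indicate that every $D_u\cap A_j$ has even size. If $Z_u(\pi)=1$, then $D_u\cap A_z$ is even for every $z$. If $Z_u(\pi)=0$, it is odd for exactly half of all $z$. By (6),

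$$W(\pi)=\mathbb E\sum_u(1-Z_u(\pi)).\tag{7}$$

This proves $\mathbb E\,J(A_z)\le W(\pi)$. The bound by $I(S_z)$ follows from $A_z\subseteq P(S_z)$.

For a fixed schedule and a set $A$ disjoint from $P(\pi)$, the same case distinction gives

$$\Gamma_\pi(A):=\mathbb E_z\big[J(A_z\cup A)-J(A_z)\big]=\mathbb E\sum_uZ_u(\pi)\,\mathrm{odd}(D_u\cap A).\tag{8}$$

The first expression shows that $\Gamma_\pi$ is nondecreasing in $A$. The second shows that it is nonnegative, is subadditive on disjoint unions, and can only decrease when $\pi$ is extended. By (7),

$$\Delta(v\mid\pi)=\mathbb E\,\Gamma_\pi\big(P(\{v\})\setminus P(\pi)\big).$$

Extending $\pi$ shrinks both the function $\Gamma_\pi$ and its argument. This proves (A1).

For (A2), let $O$ be optimal and put $A=P(O)\setminus P(\pi)$. When $Z_u(\pi)=1$, the set $D_u\cap P(\pi)$ is even. Hence

$$\mathrm{odd}\big(D_u\cap(P(\pi)\cup A)\big)\le1-Z_u(\pi)+Z_u(\pi)\,\mathrm{odd}(D_u\cap A).$$

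Sum over $u$ and take expectations. Since $P(O)\subseteq P(\pi)\cup A$ and $J$ is nondecreasing,

$$\mathrm{OPT}\le W(\pi)+\mathbb E\,\Gamma_\pi(A).$$

Partition $A$ into sets $A^o\subseteq P(\{o\})\setminus P(\pi)$ for $o\in O$. Subadditivity and then monotonicity give

$$\mathbb E\,\Gamma_\pi(A)\le\sum_{o\in O}\mathbb E\,\Gamma_\pi(A^o)\le\sum_{o\in O}\Delta(o\mid\pi).\qquad\square$$

> **Algorithm 2: Half-Sampling Greedy**
>
> 1. Run Greedy-B on $W$ with $\beta=2$.
> 2. Keep each node of $\pi_0\pi_1$ independently with probability $1/2$.
> 3. Return the kept nodes if their cost is at most $B$. Otherwise return $\emptyset$.

**Theorem 5.2.** *For every parity rule, the ratio $(1-e^{-2})/2$ is achievable for two-stage schedules.*

*Proof.* Put $\pi=\pi_0\pi_1$. The kept part of $\pi_1$ has mean cost at most $(1-\epsilon)B'$. The variance of its cost is

$$\tfrac14\sum_{v\in\pi_1}c(v)^2\le\epsilon^3B'^2/2.$$

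By Chebyshev's inequality, $S_z$ is infeasible with probability at most $\epsilon/2$.

By Lemma 5.2, each feasible $z$ yields spread at least $\mathbb E\,J(A_z)$. These quantities average to $W(\pi)/2$ over all $z$, and each is at most $W(\pi)$. The expected spread of the output is therefore at least $(1-\epsilon)W(\pi)/2$. Lemma 5.1 with $\beta=2$ completes the proof. □

### 5.4 Complexity Analysis

Greedy-B makes $N=n^{O(\epsilon^{-4})}$ queries. Both $U$ and $W$ are expectations of forward simulations with values in $[0,2n]$. Take $\eta=\delta/(8n+4)$. By Hoeffding's inequality, $O(n^2\eta^{-2}\log(nN/\delta))$ simulations per query make all estimates accurate with probability at least $1-\delta/(2n)$. The total additive loss is then at most $\delta$.

The algorithms need only the schedule sampler and coins of bias $F(x)$. The coefficients $p_j$ and the parity circuit appear solely in the analysis.

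## 6 Optimality of the Approximation Ratios

For the proportional rule, use only the first stage of the construction in Theorem 3.1, with many copies of each element. As in [14], Feige's theorem then makes the ratio $1-1/e+\epsilon$ NP-hard. We now treat the nonlinear parity rules.

We use the hardness of Label Cover [1, 21], in its regular form [10]. An instance is a biregular bipartite graph $(\mathcal A,\mathcal B,E)$ with a map $\phi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e=(u,w)$ if $\phi_e$ sends the label of $u$ to the label of $w$. For every $\tau>0$, there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most a $\tau$ fraction of the edges.

**Theorem 6.1.** *For every nonlinear parity rule and every $\epsilon>0$, approximating BCIM with ratio $(1-e^{-2})/2+\epsilon$ is NP-hard. This holds with unit costs, one competitor seed, and a deterministic two-stage schedule.*

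*Proof.* **Construction.** Take $\tau=\epsilon^4$. Create a node $(u,\ell)$ for each $u\in\mathcal A$ and $\ell\in\Sigma$, and a competitor seed $\nu$. The budget is $k=|\mathcal A|$.

A *test* consists of a vertex $w\in\mathcal B$ and, for each $\sigma\in\Sigma'$, two edges $e_{\sigma,1},e_{\sigma,2}$ at $w$, not necessarily distinct. Include all tests. There are polynomially many, and the same number at each $w$. Replicate them equally so that their total number $m$ is at least $|\mathcal A||\Sigma|/\epsilon$.

Each test has one input node for each $b\in\{1,2\}^{\Sigma'}$. In the first stage, $(u,\ell)$ contacts input $b$ if, for some $\sigma$, the edge $e=e_{\sigma,b_\sigma}$ is incident to $u$ and $\phi_e(\ell)=\sigma$. Then $\nu$ contacts everyone. All these listeners are firm.

In the second stage, each test applies Lemma 3.2 to its inputs, with its own audience of $H$ open listeners at the last meeting. Choose the constant $H$ so that at most $\epsilon mH$ nodes lie outside the audiences.

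**Completeness.** Seed the pairs $(u,\ell)$ of a satisfying labeling. In a test at $w$, let $\sigma$ be the label of $w$. Every input $b$ is reached through the edge $e_{\sigma,b_\sigma}$. All inputs are positive, so $\mathrm{OPT}\ge mH$.

**Soundness.** Let $|S|\le k$, and put $\Lambda(u)=\{\ell:(u,\ell)\in S\}$. At most $\epsilon m$ tests contain a seed of their own. We charge these in full and otherwise consider only the seeds $(u,\ell)$.

Call $e=(u,w)$ *good for* $\sigma$ if $\sigma\in\phi_e(\Lambda(u))$. Let $q_\sigma(w)$ be the fraction of edges at $w$ that are good for $\sigma$, and define

$$\mu(w)=\sum_\sigma q_\sigma(w),\qquad \zeta(w)=\min\Big\{1,\sum_\sigma q_\sigma(w)^2\Big\}.$$

The lists $\Lambda(u)$ have average size at most 1. By regularity, $\mathbb E_w\,\mu(w)\le1$.

In a uniformly random test at $w$, the edges $e_{\sigma,i}$ are independent. Some input is positive exactly when some $e_{\sigma,i}$ is good for its $\sigma$. All inputs are positive exactly when, for some $\sigma$, both $e_{\sigma,1}$ and $e_{\sigma,2}$ are good for $\sigma$. Indeed, if there is no such $\sigma$, we can choose each $b_\sigma$ to select an edge that is not good.

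Using $0\le e^{-q}-(1-q)\le q^2/2$, we obtain

$$\Pr[\text{some input is positive}]=1-\prod_\sigma(1-q_\sigma)^2\le1-e^{-2\mu}+\zeta,$$

$$\Pr[\text{all inputs are positive}]\le\zeta.$$

By Lemma 3.2, the last decision is positive with probability at most $(1-e^{-2\mu})/2+\zeta+\epsilon$. By concavity, the first term averages to at most $(1-e^{-2})/2$ over $w$.

It remains to bound $\zeta$. Put $q^*(w)=\max_\sigma q_\sigma(w)$. Label each $w$ by a maximizing $\sigma$, and label each $u$ by a uniformly random member of $\Lambda(u)$, arbitrarily if the list is empty. At most a $\sqrt\tau$ fraction of the edges have $|\Lambda(u)|>1/\sqrt\tau$. Every other edge that is good for the label of its endpoint $w$ is satisfied with probability at least $\sqrt\tau$. In the NO case, therefore,

$$\tau\ge\sqrt\tau\,\big(\mathbb E\,q^*-\sqrt\tau\big),$$

which gives $\mathbb E\,q^*\le2\epsilon^2$. Since $\zeta\le\min\{1,\mu q^*\}$, Markov's inequality yields

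$$\mathbb E\,\zeta\le\Pr[\mu>1/\epsilon]+\mathbb E\,q^*/\epsilon\le3\epsilon.$$

Adding the seeded tests and the nodes outside the audiences, we conclude that

$$I(S)\le\Big(\frac{1-e^{-2}}2+6\epsilon\Big)mH.$$

Rescaling $\epsilon$ proves the theorem. □

## 7 Conclusion

In the GCV model, the power rules undergo a sharp transition at proportional voting. Above it, BCIM is NP-hard to approximate within $n^{1-\epsilon}$. Below it, submodularity fails, yet the spread stays within an optimal factor 2 of a coverage function, regardless of group overlap or the number of votes. For two-stage schedules, the optimal ratio throughout this range is $(1-e^{-2})/2$.

Several questions remain. First, for general schedules we have not closed the gap between $(1-1/e)/2$ and $(1-e^{-2})/2$. Second, we do not classify rules that are neither parity rules nor polarizing. Third, our schedules do not react to the seeds, and our rules treat two opinions symmetrically. Finally, the algorithms run in polynomial time but have not been evaluated experimentally. Sampling parity reverse reachable sets directly may lead to versions that scale to large networks.

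## Appendix

### A Proof of Lemma 3.1

For $s=0$, take all $p_j=0$. For $s=1$, take $p_1=1$. For $s>1$ and $0<x<1/2$, the odds $(x/(1-x))^s$ are smaller than $x/(1-x)$, so $F_s(x)<x$. The same inequality holds for majority.

Now let $0<s<1$. We use the classical relation between $F_s$ and ratios of stable variables, whose law goes back to Lamperti [16]. Let $\sigma_1,\sigma_2$ be independent positive stable variables with $\mathbb E\,e^{-t\sigma_i}=e^{-t^s}$. Let $E_1,E_2$ be standard exponentials, independent of each other and of the $\sigma_i$. For $0<x<1$, put

$$T_1=\frac{E_1}{x\sigma_1},\qquad T_2=\frac{E_2}{(1-x)\sigma_2}.$$

Then $T_1^s$ and $T_2^s$ are independent exponentials with rates $x^s$ and $(1-x)^s$. Computing $\Pr[T_1<T_2]$ both directly and by conditioning on $\sigma_1,\sigma_2$ gives

$$F_s(x)=\mathbb E\,\frac{x\sigma_1}{x\sigma_1+(1-x)\sigma_2}.$$

Put $m=1-2x$ and $\theta=(\sigma_1-\sigma_2)/(\sigma_1+\sigma_2)$. The variable $\theta$ is symmetric about 0 and lies in $(-1,1)$. Averaging over $\pm\theta$, we obtain

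$$1-2F_s(x)=\mathbb E\,\frac{m-\theta}{1-m\theta}=\mathbb E\,\frac{m(1-\theta^2)}{1-m^2\theta^2}=\sum_{i\ge0}\mathbb E\big[(1-\theta^2)\theta^{2i}\big]\,m^{2i+1}.$$

The coefficients are nonnegative and sum to 1. Since $F_s\ne F_1$, the first coefficient is less than 1. □
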